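\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{\bf Long-lasting failure of retrieval from weak cues\\
in the noisy Little-Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The signal-to-noise analysis of the Little-Hopfield model assumes that
patterns which are not cued remain non-condensed. It predicts that a weak
cue is not recalled. Both statements are proved here for times that grow
as a power of the number $N$ of neurons, for binary patterns and every
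loading $\alpha>0$, provided that some noise is present. With static
Gaussian synaptic noise of any fixed positive strength they hold for
$N^{1-\varepsilon}$ time steps, at every temperature including zero, and
for parallel as well as sequential updating. More generally, no procedure
making $N^{2-\varepsilon}$ adaptive linear measurements of the noisy
couplings attains a macroscopic overlap with an uncued pattern, or
amplifies a sufficiently weak cue by more than a constant factor. The
exponent $2$ is optimal for small loading and small noise. Without
synaptic noise, both statements hold for $N^{1/2-\varepsilon}$ parallel
steps at every positive temperature. No assumption is made about the decay
of the feedback correlations.
\end{abstract}

\section{Introduction}

Dynamical theories of associative memory start by splitting the local
field. The pattern that is cued provides a signal, and the remaining,
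non-condensed patterns provide noise. This is the basis of the
signal-to-noise analysis (SNA) \cite{AM88,PZ91,O95}. The same ansatz
enters the generating functional analysis (GFA) \cite{GDM87,C01}. A main
purpose of both theories is to decide which initial states are recalled.

Boll\'e, Busquets Blanco and Verbeiren \cite{BBV04} showed that the usual
SNA of the Little-Hopfield model omits the response to all but the latest
time step. They found the omission harmless when the cue is recalled, and
serious when the cue is too weak and the network behaves as a spin glass.
They also restored the missing terms by an expansion in the residual
overlaps, which are assumed to stay microscopic.

The spin-glass case raises a question that neither theory addresses,
because both let $N\to\infty$ at a fixed time. A residual overlap starts
at order $N^{-1/2}$ and is driven by feedback from its whole past. Any
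exponential instability would make it macroscopic within $O(\log N)$
steps. Energy offers no protection, since at small loading the states of
lowest energy are correlated with patterns. Does a network that seems to
have failed find a pattern a little later?

We prove that it does not, on polynomial time scales and in the presence
of noise. With static synaptic noise of any fixed positive strength the
failure lasts for $N^{1-\varepsilon}$ steps. This does not depend on the
updating rule: it holds for every procedure that learns about the
couplings through $N^{2-\varepsilon}$ linear measurements, whatever its
computing power. Reading all the couplings, on the other hand, is enough
when the loading and the noise are small. For pure Hebb couplings at
positive temperature we reach $N^{1/2-\varepsilon}$ parallel steps.

The classical rigorous results at extensive loading concern successful
retrieval \cite{N88,KP88}. Lower bounds for general first-order algorithms
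in planted models are known for a fixed number of iterations \cite{CMW20}.
State evolution for Gaussian matrices holds for $o(\log N/\log\log N)$
iterations in general \cite{RV18}, and for much longer in special cases
\cite{LW22}. For non-Gaussian entries the general theory of \cite{H24}
reaches polylogarithmic times. The combination of long times with
non-Gaussian disorder is discussed as an open problem in \cite{H25}. Lower
bounds for adaptive queries are known for a planted structure in
independent noise \cite{SER18,RWYZ21}. The present situation is different.
The independent noise may be far too weak to hide one pattern, and the
patterns have to hide each other.

Recovering the patterns from noisy Hebb couplings is also the problem of
symmetric matrix factorization at extensive rank. It is believed to be
computationally hard \cite{CM23,BCKO25}. To our knowledge, Theorem 1 is
the first nearly optimal lower bound on its measurement complexity.

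In Section 2 we define the model and state the results. Section 3 treats
static noise, by exploiting the invariance of the Hebb rule under a
rotation of two patterns into each other. Section 4 treats thermal noise,
by a comparison with Gaussian patterns. Section 5 contains concluding
remarks.

\section{The Little-Hopfield model with noise}

\subsection{The model}

The patterns $\xi^1,\dots,\xi^p$ are independent and uniform on
$\{-1,1\}^N$, with $p/N\to\alpha\in(0,\infty)$. They form the columns of
the $N\times p$ matrix $\Xi$. The couplings are
\begin{equation}
 Y=J+\kappa W,\qquad J=\frac1N(\Xi\Xi^\top)^\circ ,
\end{equation}
where $^\circ$ sets the diagonal to zero. The static synaptic noise $W$
(cf.\ \cite{S86}) is symmetric and independent of the patterns. Its
entries on and above the diagonal are independent centred Gaussians of
variance $(1+\delta_{ij})/N$. The model of \cite{BBV04} has $\kappa=0$.

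A neuron is updated by the rule
\begin{equation}\label{eq:dyn}
 \sigma_i\longrightarrow\sgn(h_i+T\gamma),\qquad
 h_i=\sum_jY_{ij}\sigma_j ,
\end{equation}
where $\gamma$ is drawn afresh from the density
$\frac12(1-\tanh^2\gamma)$. This is Glauber dynamics at temperature
$T\ge0$. A time step consists of either one parallel update of all neurons
or $N$ single-neuron updates, in a fixed or independently drawn order.

The initial state is a cue for the first pattern. Independently of
everything else, $\sigma_i(0)$ equals $\xi_i^1$ with probability
$(1+m_0)/2$ and $-\xi_i^1$ otherwise. The value $m_0=0$ gives a random
start. The overlaps of a vector $x$ are $m^\mu(x)=\xi^\mu\cdot x/N$.

Probabilities refer to all sources of randomness together. An event has
\emph{overwhelming probability} if its complement has probability
$O(N^{-D})$ for every $D$. There is a constant $K=K(\alpha)$ for which
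\begin{equation}
 \cK=\{\|\Xi\|_{\rm op}^2\le KN\}
\end{equation}
has overwhelming probability \cite[Section 4.4]{V18}. We write $|\cdot|$
for the Euclidean norm of a vector or an array.

\subsection{Results}

A \emph{procedure with $n$ measurements} receives $\sigma(0)$ and an
independent random seed. It chooses symmetric matrices $M_1,\dots,M_n$ in
turn, and after each choice it is told the exact value of $\tr(M_kY)$. It
then outputs a vector $x\in[-1,1]^N$. Each choice may be any measurable
function of what has been seen so far.

We consider the two statements
\begin{align}
 \max_{\mu\ge2}|m^\mu(x)|&\le\delta, \label{eq:A}\\
 |m^1(x)|&\le C_*m_0+\delta . \label{eq:B}
\end{align}
The first says that no uncued pattern condenses. The second says that a
weak cue stays weak.

\begin{theorem}\label{th:static}
Let $\alpha>0$ and $\kappa>0$. There are $m_c,C_*>0$, depending only on
$\alpha$ and $\kappa$, with the following property. Fix
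$\varepsilon,\delta>0$ and $m_0\in[0,1]$. With overwhelming probability,
the output of a procedure with at most $N^{2-\varepsilon}$ measurements
satisfies \eqref{eq:A}, and also \eqref{eq:B} if $m_0\le m_c$. The
probability bound is uniform over procedures.

In particular, for every $T\ge0$ the same holds simultaneously for all
states visited during the first $N^{1-\varepsilon}$ steps of the parallel
or sequential dynamics.
\end{theorem}

The last assertion follows from the first by a union bound, because each
update \eqref{eq:dyn} needs one measurement. The theorem equally covers
annealing schedules, non-monotonic gain functions, message passing and
power iteration, within the same number of measurements.

\begin{proposition}\label{pr:sharp}
There is an absolute constant $c_0>0$ such that, for $\alpha,\kappa\le
c_0$, every maximizer $x$ of $x\cdot Yx$ over $\{-1,1\}^N$ satisfies
$\max_\mu|m^\mu(x)|\ge c_0$, with probability tending to one.
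\end{proposition}

For these parameters, $N(N+1)/2$ measurements therefore defeat the
conclusion of Theorem \ref{th:static} even when $m_0=0$.

\begin{theorem}\label{th:thermal}
Let $\alpha>0$ and $\kappa=0$. There are $m_c,C_*>0$, depending only on
$\alpha$, with the following property. Fix $T,\varepsilon,\delta>0$ and
$m_0\in[0,1]$. With overwhelming probability, all states $x=\sigma(t)$ of
the parallel dynamics with $t\le N^{1/2-\varepsilon}$ satisfy
\eqref{eq:A}, and also \eqref{eq:B} if $m_0\le m_c$.
\end{theorem}

\section{Static synaptic noise}

We attach to each bit $\xi_i^\nu$ the signal-to-noise ratio with which it
has been observed. For a given pattern, the mean square of these ratios
starts at zero and grows in small steps. We show that it avoids a certain
interval, so that it must remain below that interval. This last step
resembles an overlap gap argument \cite{G21}.

In this section we assume $\varepsilon\le1/2$, without loss of generality.
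Constants $C$ may depend on $\alpha$ and $\kappa$.

\subsection{The signal-to-noise ratio of a single bit}

Give the symmetric matrices the inner product and norm
\[
 \ip AB=\frac{N}{2\kappa^2}\tr(AB),\qquad \|A\|^2=\ip AA .
\]
Then $\kappa W$ is a standard Gaussian vector. Let $e_i$ be the coordinate
vectors. Once the output $x$ has been chosen, we append the $N$
measurements along $e_ix^\top+xe_i^\top$. The total number is then
$n\le2N^{2-\varepsilon}$.

By the Gram-Schmidt procedure we may take the $M_j$ orthonormal. A
redundant measurement is replaced by an arbitrary new one. Given $\Xi$,
the cue and the seed, the variables $z_j=\ip{M_j}{\kappa W}$ are
independent standard Gaussians. Indeed, $M_j$ is determined by
$z_1,\dots,z_{j-1}$, and the component of $\kappa W$ orthogonal to
$M_1,\dots,M_{j-1}$ is conditionally standard Gaussian.

Fix $k\le n$. The \emph{record} consists of the cue, the seed and the
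answers $y_j=\ip{M_j}Y$ for $j\le k$. It determines the orthogonal
projection $\Pi$ onto the span of $M_1,\dots,M_k$. Given $\Xi$, the cue
and the seed, the answers have a density proportional to
\begin{equation}
 L(\Xi)=\exp\Big(-\frac12\sum_{j\le k}\big(y_j-\ip{M_j}J\big)^2\Big).
\end{equation}

Write $a=(i,\nu)$ and $\xi_a=\xi_i^\nu$. Since its diagonal is zero, $J$
is affine in each $\xi_a$. The slopes $d_a=\partial J/\partial\xi_a$ obey
\[
 \sum_aB_ad_a=\frac1N(B\Xi^\top+\Xi B^\top)^\circ
\]
for every $N\times p$ array $B$. With $\lambda=2/\kappa^2$ this gives
\begin{align}
 \Big\|\sum_iu_id_{i\nu}\Big\|^2&\le\lambda|u|^2
      \qquad(u\in\R^N), \label{eq:col}\\
 \Big\|\sum_aB_ad_a\Big\|^2&\le\lambda K|B|^2
      \qquad\text{on }\cK, \label{eq:all}\\
 \sum_i\xi_i^\mu d_{i\nu}&=\sum_i\xi_i^\nu d_{i\mu}. \label{eq:rot}
\end{align}
Equation \eqref{eq:rot} expresses the invariance of $J$ under a rotation
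of $\xi^\mu$ and $\xi^\nu$ into each other.

We define the score and the signal-to-noise ratio of the bit $a$ by
\begin{equation}
 s_a=\sum_{j\le k}z_j\ip{M_j}{d_a},\qquad
 w_a=\sum_{j\le k}\ip{M_j}{d_a}^2=\|\Pi d_a\|^2 .
\end{equation}
If $\xi_a$ is changed by $h$ while the record is kept fixed, then
\begin{equation}\label{eq:shift}
 L\to L\,e^{hs_a-h^2w_a/2},\qquad s_a\to s_a-hw_a,\qquad w_a\to w_a .
\end{equation}
By \eqref{eq:col}, always $w_a\le\lambda$. By \eqref{eq:all} and duality,
on $\cK$,
\begin{equation}\label{eq:sums}
 \sum_aw_a\le\lambda Kn,\qquad \sum_as_a^2\le\lambda K\sum_{j\le n}z_j^2 .
\end{equation}
Thus a typical bit is observed only very weakly.

\subsection{Accumulation of the feedback}

The scores of different bits are correlated through the adaptive choice of
the measurements. The next lemma shows that certain sums of functions of
the scores nevertheless have square-root cancellation. Primes denote
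derivatives with respect to $s$.

\begin{lemma}\label{le:mart}
Let $\cC$ be a fixed set of pattern indices. Let $\Psi_a(s,w)$ be smooth
functions, which may depend on $\Xi$, such that for $0\le w\le\lambda$
\[
 \partial_w\Psi_a+\tfrac12\Psi_a''=0,\qquad
 \Psi_a(0,0)=\Psi_a'(0,0)=0,\qquad |\Psi_a''|\le Ce^{3|s|}.
\]
Then, with overwhelming probability,
\[
 \sum_{\nu\in\cC}\Big(\sum_i\Psi_{i\nu}(s_{i\nu},w_{i\nu})\Big)^2
 \le N^{\varepsilon/4}\min(n,N|\cC|).
\]
\end{lemma}

\begin{proof}
Condition on $\Xi\in\cK$, the cue and the seed. Realize the $z_j$ as the
increments of a Brownian motion over the intervals $[j-1,j]$. Integrating
$\ip{M_{\lceil t\rceil}}{d_a}$ against it gives a continuous martingale
$s_a(t)$, with quadratic variation $w_a(t)$. At $t=k$ these equal $s_a$
and $w_a$. For $\nu\in\cC$ put
\[
 S_\nu(t)=\sum_i\Psi_{i\nu}(s_{i\nu}(t),w_{i\nu}(t)),\qquad
 V_{i\nu}(t)=\Psi'_{i\nu}(s_{i\nu}(t),w_{i\nu}(t)).
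\]
By It\^o's formula, $S$ and $V$ are vector-valued martingales starting at
zero.

We use the Burkholder-Davis-Gundy inequalities, for continuous and for
discrete-time martingales. For $q\ge1$, they say that the $L^q$ norms of
the squared final value and of the quadratic variation are comparable,
with constants independent of the dimension \cite{B91}.

The quadratic variation of $V$ is $\sum_a\int(\Psi_a'')^2dw_a$. The sum of
the $w_a$ involved is at most $C\min(n,N|\cC|)$. Each $\sup_t|s_a(t)|$ has
a Gaussian tail, because $w_a\le\lambda$, and there are $O(N^2)$ bits.
Hence
\begin{equation}\label{eq:V}
 \big\||V(k)|^2\big\|_{L^q}\le C_qN^{\varepsilon/8}\min(n,N|\cC|),
\end{equation}
where $C_q$ may also depend on $\varepsilon$.

Define linear maps $T_j$ by
$(T_jB)_\nu=\sum_i\ip{M_j}{d_{i\nu}}B_{i\nu}$. By \eqref{eq:col} and
Bessel's inequality, on every path and for every $B$,
\begin{equation}\label{eq:bessel}
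 \sum_j|T_jB|^2\le\lambda|B|^2 .
\end{equation}
The quadratic variation of $S$ is
\[
 [S]=\int_0^1\sum_{j\le k}|T_jV(j-1+\theta)|^2\,d\theta .
\]
The argument of $T_j$ varies with $j$, so we use the dyadic decomposition
of Rademacher and Menshov. Fix $\theta$, and put $V_0=0$ and
$V_j=V(j-1+\theta)$. Let $\Delta_I$ be the increment of this discrete
martingale over a dyadic integer interval $I\subset(0,k]$. Each $V_j$ is a
sum of at most $\ell=1+\log_2n$ such increments. By the Cauchy-Schwarz
inequality and \eqref{eq:bessel},
\[
 \sum_j|T_jV_j|^2\le\ell\sum_I\sum_j|T_j\Delta_I|^2
 \le\ell\lambda\sum_I|\Delta_I|^2 .
\]
For intervals of a given length, $\sum_I|\Delta_I|^2$ is the quadratic
variation of $V$ sampled at deterministic times. Its $L^q$ norm is at most
a constant times the left-hand side of \eqref{eq:V}. There are at most
$\ell$ lengths. Therefore
\[
 \big\||S(k)|^2\big\|_{L^q}
 \le C_q\ell^2N^{\varepsilon/8}\min(n,N|\cC|).
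\]
Markov's inequality with large $q$ completes the proof.
\end{proof}

\subsection{A forbidden interval}

Fix a pattern index $\mu$, and abbreviate $v=\xi^\mu$, $s_i=s_{i\mu}$ and
$w_i=w_{i\mu}$. The quantity that we follow is
\begin{equation}
 U=U_k=\frac1N\sum_iw_i^2 .
\end{equation}
Put $\vartheta=\tanh^{-1}m_0$ if $\mu=1$, and $\vartheta=0$ otherwise.

\begin{lemma}\label{le:gap}
There is $c_1=c_1(\alpha,\kappa)\in(0,1)$ with the following property. If
$0<\eta\le c_1$ and $\vartheta\le c_1\eta$, then
$U_k\notin[2\eta^4,3\eta^4]$ with overwhelming probability, uniformly in
$k$, $\mu$ and the procedure.
\end{lemma}

\begin{proof}
Define positive semidefinite matrices $Q_i$, depending only on the record,
by
\[
 u\cdot Q_iu=N\big\|\Pi\,N^{-1}(e_iu^\top+ue_i^\top)^\circ\big\|^2,
 \qquad u\in\R^N .
\]
Then $w_i=v\cdot Q_iv/N$. The matrices
$N^{-1}(e_ie_l^\top+e_le_i^\top)$ with $i<l$ are orthogonal and have
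squared norm $1/(\kappa^2N)$. Hence $Q_i\le\lambda I$ and
$\sum_i\tr Q_i\le\lambda n$. Set
\[
 Q=\frac1N\sum_iw_iQ_i,\qquad q=Qv .
\]
Since $\|Q\|_{\rm op}\le\lambda\sqrt U\le\lambda^2$, we have
\begin{equation}\label{eq:q}
 v\cdot q=NU,\qquad |q|^2\le\lambda NU^{3/2},\qquad
 \tr Q\le\lambda^2n/N .
\end{equation}
At fixed record, $U$ and $q$ depend on no pattern other than $v$.

Let $I'$ and $I''$ be fixed closed subintervals of $[\eta^4,4\eta^4]$,
with $I'$ in the interior of $I''$. Choose a Lipschitz function
$0\le\varphi\le1$ that equals $1$ on $I'$ and has compact support in the
interior of $I''$. Let
\[
 \cC=\{2,\dots,p\}\setminus\{\mu\},\qquad
 H'=\frac1N\sum_{\nu\in\cC}\xi^\nu(\xi^\nu)^\top,\qquad
 F=\varphi(U)H'q .
\]
By \eqref{eq:rot}, $\sum_iv_is_{i\nu}=\sum_i\xi_i^\nu s_i$. Consequently
\begin{equation}\label{eq:X}
 X:=\varphi(U)\sum_{\nu\in\cC}\frac{q\cdot\xi^\nu}N
      \sum_iv_i(s_{i\nu}-\xi_i^\nu)
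   =\sum_iF_i\,(s_i-v_i).
\end{equation}
We compute $\E X$ from each of these expressions, by a discrete version of
Stein's integration by parts \cite{St86}.

For a function $f$ of the patterns and the record, let $f^a$ be its value
after $\xi_a$ is flipped at fixed record, and put
$D_af=\xi_a(f-f^a)/2$. All integrands below have polynomially bounded
second moments. We may therefore estimate them on an event of overwhelming
probability, at a cost $O(N^{-D})$ for every $D$.

\medskip\noindent
\emph{Averaging over the other patterns.}
Let $a=(i,\nu)$ with $\nu\in\cC$. The joint law of the patterns and the
cue is invariant under a flip of $\xi_a$, so $\E f=\E[f^aL^a/L]$. Define
\begin{equation}
 A_a=\frac12\Big[s_a-\xi_a+(s_a+2\xi_aw_a+\xi_a)\,
       e^{-2\xi_as_a-2w_a}\Big].
\end{equation}
By \eqref{eq:shift}, the second term in brackets is
$(s_a-\xi_a)^aL^a/L$. Thus $\E[A_af]=\frac12\E[(s_a-\xi_a)(f+f^a)]$, that
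is,
\begin{equation}\label{eq:stein}
 \E[(s_a-\xi_a)f]=\E[A_af]+\E[(\xi_as_a-1)D_af].
\end{equation}
We apply this to $f=\varphi(U)v_i\,q\cdot\xi^\nu/N$, for which
$D_af=\varphi(U)v_iq_i/N$. Summing over $a$ and using \eqref{eq:q} gives
\begin{equation}\label{eq:cold}
 \E X=-|\cC|\,\E[\varphi(U)U]+\E[\varphi(U)(R_1+R_2)],
\end{equation}
where
\[
 R_1=\sum_{\nu\in\cC}\frac{q\cdot\xi^\nu}N\sum_iv_iA_{i\nu},\qquad
 R_2=\frac1N\sum_{\nu\in\cC}\sum_iv_iq_i\,\xi_i^\nu s_{i\nu}.
\]

As a function of $(s,w)$, $A_a$ is a linear combination of $1$, $s$,
$e^{hs-h^2w/2}$ and $\partial_he^{hs-h^2w/2}$, taken at $h=-2\xi_a$. It
therefore solves the equation in Lemma \ref{le:mart}. Direct
differentiation gives
\[
 A_a(0,0)=A_a'(0,0)=0,\qquad A_a''=(2s+4\xi_aw)e^{-2\xi_as-2w}.
\]
So the lemma applies to $\Psi_{i\nu}=v_iA_{i\nu}$. On $\cK$ we have
$\sum_\nu(q\cdot\xi^\nu/N)^2\le K|q|^2/N\le C$. The Cauchy-Schwarz
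inequality, Lemma \ref{le:mart} and \eqref{eq:sums} now give, with
overwhelming probability,
\begin{equation}\label{eq:R12}
 |R_1|\le CN^{\varepsilon/8}\sqrt n,\qquad
 |R_2|\le C\Big(\sum_as_a^2\Big)^{1/2}\le CN^{1-\varepsilon/2}.
\end{equation}
Both bounds are $o(N^{1-\varepsilon/3})$.

\medskip\noindent
\emph{Averaging over the pattern $v$.}
By \eqref{eq:shift}, $w_i$ and $b_i=s_i+w_iv_i$ do not depend on $v_i$.
Given the record and all other bits, $v_i$ has mean
$\tanh(b_i+\vartheta\sigma_i(0))$. The conditional mean of $s_i-v_i$ is
therefore
\[
 \rho_i=b_i-(1+w_i)\tanh(b_i+\vartheta\sigma_i(0)).
\]
Write $D_i=D_{(i,\mu)}$. The function $F_i-v_iD_iF_i$ does not depend on
$v_i$. The second expression in \eqref{eq:X} thus gives
\begin{equation}\label{eq:hot}
 \E X=\E[\rho\cdot F]+\E R_3,\qquad
 R_3=\sum_i(v_is_i-1-v_i\rho_i)\,D_iF_i .
\end{equation}

The function $s-\tanh s$ is $1$-Lipschitz and is bounded in modulus by
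$s^2$. Hence $|\rho_i|\le s_i^2+2w_i+\vartheta$. Apply Lemma
\ref{le:mart} to the single pattern $\mu$ and the polynomial
\[
 \Psi=s^4-6s^2w+3w^2\ \ge\ \tfrac12s^4-15w^2 .
\]
It gives $\sum_is_i^4\le30NU+N^{2/3}$ with overwhelming probability. On
$\cK$ we also have $\|H'\|_{\rm op}\le K$. Together with \eqref{eq:q}
this yields
\begin{equation}\label{eq:rhoF}
 |\rho\cdot F|\le C_1N\varphi(U)\,U^{3/4}
   \big(U+\vartheta^2+N^{-1/3}\big)^{1/2},
\end{equation}
with $C_1=C_1(\alpha,\kappa)$. Take $c_1=\min(1/2,\alpha/(4C_1))$. Since
$\eta^4\le U\le4\eta^4$ on the support of $\varphi$, the right-hand side
of \eqref{eq:rhoF} is at most
\begin{equation}\label{eq:absorb}
 C_1N\varphi(U)\,U\big(2\eta^2+\vartheta^2/\eta^2+o(1)\big)^{1/2}
 \le\frac{\alpha N}2\varphi(U)U
\end{equation}
for large $N$.

It remains to bound $R_3$. A superscript $i$ will denote a flip of $v_i$.
Such a flip changes $w_l$ by
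\[
 \Delta_{li}=\frac4N\big[(Q_l)_{ii}-v_i(Q_lv)_i\big].
\]
We have $\sum_i\Delta_{li}^2\le64\lambda^2/N$, and hence
$\sum_i|\Delta_{li}|\le8\lambda$. It follows that
\[
 \max_i|U^i-U|\le CN^{-1/2},\qquad \sum_i|U^i-U|\le C .
\]
In particular, for large $N$, $R_3$ vanishes unless $U\in I''$. Next,
\[
 q^i-q=\frac1N\sum_l\Delta_{li}Q_lv^i-2v_iQe_i .
\]
The norms of the first term on the right sum over $i$ to at most
$C\sqrt N$. For the second term we use
$\sum_i|(H'Q)_{ii}|\le\|H'\|_{\rm op}\tr Q$. Finally,
\[
 F_i^i-F_i=\big(\varphi(U^i)-\varphi(U)\big)(H'q)_i
   +\varphi(U^i)\big(H'(q^i-q)\big)_i ,
\]
and $|H'q|\le C\sqrt N$ on $\cK$. We conclude that on $\cK$
\[
 \sum_i|D_iF_i|\le C_\varphi(\sqrt N+n/N).
\]
With overwhelming probability $\max_i|s_i|\le\log N$, and then
$R_3=o(N^{1-\varepsilon/3})$.

\medskip\noindent
\emph{Comparison of the two averages.}
Equate \eqref{eq:cold} and \eqref{eq:hot}, and insert \eqref{eq:R12},
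\eqref{eq:absorb} and the bound on $R_3$. This gives
\[
 \Big(|\cC|-\frac{\alpha N}2\Big)\E[\varphi(U)U]
 \le N^{1-\varepsilon/3}\,\Pb(U\in I'')+O(N^{-D}).
\]
Since $|\cC|/N\to\alpha$, it follows that
\begin{equation}\label{eq:iter}
 \Pb(U\in I')\le\frac{4N^{-\varepsilon/3}}{\alpha\eta^4}\,
    \Pb(U\in I'')+O(N^{-D}).
\end{equation}
We iterate \eqref{eq:iter} $\lceil3D/\varepsilon\rceil$ times, along
nested intervals that lead from $[2\eta^4,3\eta^4]$ to
$[\eta^4,4\eta^4]$. This proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th:static}}

Let $\eta$ be as in Lemma \ref{le:gap}. We have $U_0=0$, and
\eqref{eq:col} gives
\[
 0\le U_k-U_{k-1}\le\frac{2\lambda}N\sum_i\ip{M_k}{d_{i\mu}}^2
 \le\frac{2\lambda^2}N .
\]
With overwhelming probability no $U_k$ lies in $[2\eta^4,3\eta^4]$. The
steps are too small to jump over this interval, so $U_n<2\eta^4$.

At $k=n$ the range of $\Pi$ contains $B_i=e_ix^\top+xe_i^\top$. Moreover,
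\[
 \ip{d_{i\mu}}{B_i}=\frac{v\cdot x-v_ix_i}{\kappa^2},\qquad
 \|B_i\|^2\le\frac{2N^2}{\kappa^2}.
\]
Hence $\sqrt{2w_i}\,\kappa\ge|m^\mu(x)|-1/N$ for every $i$. For large $N$
we obtain
\[
 |m^\mu(x)|\le\sqrt2\,\kappa\,U_n^{1/4}+1/N\le2\kappa\eta .
\]

For $\mu\ge2$ take $\eta=\eta_0:=\min(c_1,\delta/(2\kappa))$. A union
bound over $\mu$ gives \eqref{eq:A}. For $\mu=1$ put $m_c=\tanh c_1^2$ and
take $\eta=\max(\eta_0,\vartheta/c_1)$. If $m_0\le m_c$, this choice is
admissible and $\vartheta\le2m_0$. This gives \eqref{eq:B} with
$C_*=4\kappa/c_1$. \qed

\subsection{Proof of Proposition \ref{pr:sharp}}

Let $m=\Xi^\top x/N$, so that
$x\cdot Yx/N=|m|^2-p/N+\kappa\,x\cdot Wx/N$. With probability tending to
one, $\|W\|_{\rm op}\le3$. Comparing $x$ with $\xi^1$ then gives
$|m|^2\ge1-6\kappa$.

Let $\xi_i$ be the rows of $\Xi$, and put $g(u)=\E|\xi_1\cdot u|$ for
deterministic $u\in\R^p$. By symmetrization and contraction,
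\[
 \sup_{|u|=1}\Big(\frac1N\sum_i|\xi_i\cdot u|-g(u)\Big)
\]
has mean at most $2\sqrt{p/N}$. It is a convex, $N^{-1/2}$-Lipschitz
function of $\Xi$. By Talagrand's concentration inequality it is at most
$3\sqrt\alpha$ with probability tending to one \cite{V18}.

The Berry-Esseen bound for Lipschitz functions \cite{St86} gives
$g(u)\le\sqrt{2/\pi}+C\max_\mu|u_\mu|$ for unit vectors $u$, with an
absolute constant $C$. Taking $u=m/|m|$ we find
\[
 \sqrt{1-6\kappa}\le|m|=\frac{x\cdot\Xi u}N
 \le\sqrt{2/\pi}+3\sqrt\alpha+C\max_\mu|u_\mu| .
\]
For small $\alpha$ and $\kappa$, this bounds $\max_\mu|m^\mu|$ from below
by an absolute constant. \qed

\section{Thermal noise}

We now set $\kappa=0$. Thermal noise can be averaged away by repeated
observation, so the bound $w_a\le\lambda$ is lost. Instead we use the
non-condensed patterns themselves as a source of static noise. The
comparison of averaged path densities, one entry of the disorder at a
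time, follows the idea of \cite{DLZ21}. We need it in a one-sided,
multiplicative form. We assume $\varepsilon<1/2$.

\subsection{Comparison with Gaussian patterns}

\begin{lemma}\label{le:bit}
There are absolute constants $w_0,C_0>0$ with the following property. If
$f(y)=e^{by-wy^2/2}$ with $b\in\R$ and $0\le w\le w_0$, and $z$ is
standard Gaussian, then
\[
 \tfrac12\big(f(1)+f(-1)\big)\le e^{C_0w^2}\,\E f(z).
\]
\end{lemma}

\begin{proof}
The two averages are $e^{-w/2}\cosh b$ and
$(1+w)^{-1/2}e^{b^2/(2+2w)}$. We have $e^{-w/2}\le(1+w)^{-1/2}$. Also
$\log\cosh b\le b^2/2-c\min(b^4,b^2)$ for an absolute $c>0$. The logarithm
of the ratio is therefore at most $wb^2/2-c\min(b^4,b^2)$. For $w\le2c$
this is at most $w^2/(16c)$.
\end{proof}

Let $P$ be the orthogonal projection onto a subspace of $\R^p$. We call
the subspace \emph{$\eta$-spread} if
\begin{itemize}
\item[(a)] $\sum_\nu P_{\nu\nu}^2\le\eta^2$, and
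\item[(b)] every unit vector in it has squared norm at most $1/2$ on every
set of $\lfloor p/200\rfloor$ coordinates.
\end{itemize}

\begin{lemma}\label{le:haar}
Let $\eta>0$ be fixed and smaller than an absolute constant. For large
$p$, a uniformly distributed subspace of dimension $k=o(\sqrt p)$ fails to
be $\eta$-spread with probability at most $e^{-\eta p/6}$.
\end{lemma}

\begin{proof}
Realize the subspace as the range of a $p\times k$ standard Gaussian
matrix $\Gamma$, with rows $\Gamma_\nu$. Except with probability
$e^{-cp}$ we have $\Gamma^\top\Gamma\ge(p/2)I$ \cite{V18}, and then
$P_{\nu\nu}\le2|\Gamma_\nu|^2/p$.

The function $(\sum_\nu|\Gamma_\nu|^4)^{1/4}$ is $1$-Lipschitz, and its
mean is at most $(3pk^2)^{1/4}=o(\sqrt p)$. If (a) fails, it exceeds
$\sqrt{\eta p/2}$. By Gaussian concentration this has probability at most
$e^{-\eta p/5}$.

If (b) fails, some submatrix of $\Gamma$ with $\lfloor p/200\rfloor$ rows
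has operator norm above $\sqrt p/2$. The mean of such a norm is at most
$\sqrt{p/200}+\sqrt k$. So each submatrix does this with probability at
most $e^{-0.09p}$, and there are at most $e^{0.04p}$ of them.
\end{proof}

\subsection{The residual overlaps stay spread}

Put $H=\Xi\Xi^\top/N$ and $\tau=N^{-\varepsilon/4}$. We consider an
auxiliary scheme in which the field is formed in two stages, as in the
SNA, and a little noise is added at each stage. A \emph{query}
$x_k\in\R^N$ produces
\begin{equation}\label{eq:two}
 r_k=\frac{\Xi^\top x_k}{\sqrt N}+\tau\zeta_k,\qquad
 y_k=\frac{\Xi r_k}{\sqrt N}+\tau\zeta_k',
\end{equation}
where $\zeta_k$ and $\zeta'_k$ are fresh standard Gaussian vectors. The
query may depend on the cue, the seed and $y_1,\dots,y_{k-1}$. It may not
depend directly on the overlaps $r_j$.

\begin{lemma}\label{le:spread}
There is $\eta_1=\eta_1(\alpha)>0$ with the following property. Let
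$0<\eta\le\eta_1$ and $m_0^2\le\alpha\eta/16$. Suppose that there are
$n=O(N^{1/2-\varepsilon})$ queries, all with coordinates bounded in
modulus by $\log N$. Then the span of $r_1,\dots,r_n$ is $\eta$-spread
with overwhelming probability.
\end{lemma}

\begin{proof}
With overwhelming probability $|r_j|^2\le N\log^3N$ for all $j$. Let $E_k$
be the event that this bound holds for $j<k$, that the span of
$r_1,\dots,r_{k-1}$ is $\eta$-spread, and that the span of
$r_1,\dots,r_k$ is not. It suffices to show that each $E_k$ is
exponentially unlikely.

First take $m_0=0$, and condition on the cue and the seed. Fix a value of
$(r_1,y_1,\dots,r_{k-1},y_{k-1},r_k)$ in $E_k$. As a function of $\Xi$,
the logarithm of its density is an affine function minus
\[
 \frac12\sum_\nu\xi^\nu\cdot A\xi^\nu+\frac12\sum_i\xi_i\cdot B\xi_i,
 \qquad
 A=\sum_{j\le k}\frac{x_jx_j^\top}{N\tau^2},\quad
 B=\sum_{j<k}\frac{r_jr_j^\top}{N\tau^2}.
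\]
Here $\xi_i$ is the $i$th row of $\Xi$. The vector $r_k$ does not enter
$B$, so the range of $B$ is $\eta$-spread. Let $P$ be the projection onto
this range.

Let $\cH$ consist of the $\lfloor p/200\rfloor$ indices with the largest
$B_{\nu\nu}$, and put $\omega=N^{-1/2-\varepsilon/3}$. For large $N$,
\[
 A_{ii}\le\omega\quad\text{for all }i,\qquad
 B_{\nu\nu}\le\frac{200\tr B}p\le\omega\quad\text{for }\nu\notin\cH .
\]
We average the density over $\Xi$, and replace the bits in the columns
outside $\cH$ by standard Gaussians, one at a time. By Lemma \ref{le:bit}
this costs a factor at most $\exp(4C_0Np\omega^2)=e^{o(N)}$.

Next consider a bit $\xi_i^\mu$ with $\mu\in\cH$. Integrate over the
entries of row $i$ outside $\cH$, which are now Gaussian, and keep all
other entries fixed. As a function of $\xi_i^\mu$, the result is a
multiple of a function as in Lemma \ref{le:bit}. Its coefficient $w$ is
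the Schur complement
\[
 w=\min_c\big\{(e_\mu+c)\cdot(A_{ii}I+B)(e_\mu+c)+|c|^2\big\},
\]
where $c\in\R^p$ ranges over the vectors that vanish on $\cH$.

Let the columns of $O$ be an orthonormal basis of the range of $B$. Let
$O_c$ be $O$ with the rows in $\cH$ set to zero. By (b),
$O_c^\top O_c\ge I/2$. The vector
$c=-O_c(O_c^\top O_c)^{-1}O^\top e_\mu$ satisfies $B(e_\mu+c)=0$ and
$|c|^2\le2P_{\mu\mu}$. Hence
\[
 0\le w\le3\omega+2P_{\mu\mu}.
\]
This is at most $w_0$ if $\eta_1$ is small. By (a), the remaining bits can
be replaced one at a time at a total cost $\exp(8C_0\eta^2N+o(N))$.
Integrating over $E_k$, we obtain
\begin{equation}\label{eq:dom}
 \Pb(E_k)\le e^{8C_0\eta^2N+o(N)}\,\Pb_{\rm Gauss}(E_k).
\end{equation}

For an orthogonal matrix $R$, replace $\Xi$ by $\Xi R$ and every
$\zeta_j$ by $R^\top\zeta_j$. This leaves all $x_j$ and $y_j$ unchanged
and rotates all $r_j$. For Gaussian patterns it also preserves the law, so
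the span of $r_1,\dots,r_k$ is uniformly distributed. For small $\eta_1$,
Lemma \ref{le:haar} and \eqref{eq:dom} give
$\Pb(E_k)\le e^{-\alpha\eta N/8}$.

The law with $m_0>0$ has density $\prod_i(1+m_0\sigma_i(0)\xi_i^1)$ with
respect to the law with $m_0=0$. The second moment of this density is
$(1+m_0^2)^N$. By the Cauchy-Schwarz inequality,
\[
 \Pb(E_k)\le e^{m_0^2N/2-\alpha\eta N/16}\le e^{-\alpha\eta N/32}.
 \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:thermal}}

Fix $D$. We show that the scheme \eqref{eq:two} reproduces the joint law
of the patterns and the trajectory up to an error $O(N^{-D})$ in total
variation. It will use a bounded number of queries per time step.

We first extract a Gaussian part from the thermal noise. The variable
$\gamma$ in \eqref{eq:dyn} has the law of $\chi z$, where $z$ is standard
Gaussian and $\chi$ is an independent variable with the Kolmogorov
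distribution \cite{AMa74},
\[
 \Pb(\chi\le y)=\frac{\sqrt{2\pi}}y\sum_{l\ge1}
    e^{-(2l-1)^2\pi^2/(8y^2)} .
\]
With overwhelming probability, all the variables $\chi$ that are used
exceed $1/\log N$. Put $\tau_0=T/\log N$. Given such a $\chi$, the
variable $T\gamma$ is a sum of independent centred Gaussians of variances
$\tau_0^2$ and $T^2\chi^2-\tau_0^2$. Since $J=H-(p/N)I$, it suffices to
produce at each step a vector with law
$\mathcal N(H\sigma(t),\tau_0^2I)$.

Condition on $\Xi\in\cK$. A query $x$ returns $Hx$ plus independent
Gaussian noise of covariance $\tau^2(I+H)$. We correct this covariance by
adding $\tau_0Z$, where $Z$ is an independent centred Gaussian vector with
covariance close to
\[
 \Sigma=I-\theta(I+H),\qquad
 \theta=\tau^2/\tau_0^2=O(N^{-\varepsilon/3}).
\]

The vector $Z$ is constructed inductively. Suppose that $Z$ has covariance
$\Sigma+E(H)$, where $E(y)=\sum_lE_ly^l$ is a deterministic polynomial of
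bounded degree with coefficients $O(\theta^j)$. A standard Gaussian vector
has this property with $j=1$. Put $Z_0=Z$, let $Z_{l+1}$ be the answer to
the query $Z_l$, and set
\[
 Z'=Z-\frac12\sum_lE_lZ_l .
\]
Then $Z'$ equals $(I-E(H)/2)Z$ plus independent Gaussian noise. The
covariance of this noise is a polynomial in $H$ with coefficients
$O(\theta^{2j})$. The covariance of $Z'$ is therefore
\[
 \Sigma+E(H)(I-\Sigma)+O(\theta^{2j})=\Sigma+O(\theta^{j+1}),
\]
where the errors are again deterministic polynomials in $H$ of bounded
degree.

After a number of repetitions that depends only on $\varepsilon$ and $D$,
the error has operator norm $O(N^{-D-1})$. The total variation distance
between $\mathcal N(0,I+\Delta)$ and $\mathcal N(0,I)$ is
$O(\sqrt N\|\Delta\|_{\rm op})$. The errors over all time steps thus add
up to $O(N^{-D})$.

Each auxiliary query is a centred Gaussian vector with bounded covariance.
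Truncating its coordinates at $\pm\log N$ therefore changes nothing, with
overwhelming probability. Hence Lemma \ref{le:spread} applies to this
simulation, in which every state $\sigma(t)$ is used as a query.

For such a query, $r_\mu=\sqrt N\,m^\mu(\sigma(t))+\tau\zeta_\mu$, and
$|r|^2\le2KN$ with overwhelming probability. If $r$ lies in an
$\eta$-spread subspace with projection $P$, then
$r_\mu^2\le P_{\mu\mu}|r|^2\le2K\eta N$. Except with probability
$O(N^{-D})$ we therefore have
\begin{equation}\label{eq:final}
 \max_{t\le N^{1/2-\varepsilon}}\ \max_\mu|m^\mu(\sigma(t))|
 \le\sqrt{2K\eta}+o(1).
\end{equation}

Put $m_c=\sqrt{\alpha\eta_1}/4$ and
$\eta_0=\min(\eta_1,\delta^2/(8K))$. For $m_0\le m_c$, the choice
$\eta=\max(\eta_0,16m_0^2/\alpha)$ in \eqref{eq:final} gives \eqref{eq:B}
with $C_*=\sqrt{32K/\alpha}$.

To obtain \eqref{eq:A} for arbitrary $m_0$, regard $\xi^1$ and $\sigma(0)$
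as part of the seed. The contribution of $\xi^1$ to the field is then
known. The preceding argument applies to the other $p-1$ patterns, with no
cue and with $\eta=\eta_0$. \qed

\section{Concluding remarks}

We have shown that, in the presence of noise, uncued patterns stay
non-condensed and weak cues stay weak on time scales far beyond those
described by the SNA and the GFA. The proofs do not require the dynamics
to be solved. They rest on the fact that the Hebb rule is unchanged when
patterns are rotated into each other. Only the binary nature of a pattern
breaks this symmetry, and its effect is of higher order as long as the
bits are observed weakly. At extensive loading the entropy of the
rotations prevails. The factor $|\cC|\simeq\alpha N$ in \eqref{eq:cold} is
where this enters.

Several questions remain open. The strictly noiseless case $\kappa=T=0$ is
not covered, nor is the limit $t\to\infty$ at fixed $N$. Proposition
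\ref{pr:sharp} shows that $N^{2-\varepsilon}$ measurements is essentially
the limit for arbitrary procedures, but Glauber dynamics itself may well
fail for much longer. Our constants $m_c$ are lower bounds on the cue
needed for recall within the stated times, not the exact boundary of the
basin of attraction. In Theorem \ref{th:static} the bound deteriorates as
$\kappa\to0$. Finally, we have proved that the uncued overlaps are $o(1)$,
whereas the SNA suggests that they remain of order $N^{-1/2}$ up to
logarithms.

\end{document}
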